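# Analytic Recurrent Neural Networks Count Forever Only Modulo Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) approximate open dynamical systems over finitely many time steps. The theorem of Schäfer and Zimmermann [1] states this for every measurable state transition and every continuous sigmoid. We ask what remains of it over infinitely many steps for the simplest discontinuous systems: those with finitely many states, driven by independent real inputs with a density. For scalar inputs with any measurable transition, and for vector inputs with polyhedral switching, we determine the optimal long-run error of RNNs with an analytic sigmoid, such as tanh. A reduced system can be approximated for all time exactly when its permanent memory consists of parities of threshold bits. Thus a tanh network can count the negative inputs modulo two forever. Modulo three, no tanh network of any size does better in the long run than a constant output. A piecewise linear sigmoid has no such limitation. The proof rests on a theorem about analytic maps whose values determine a function of the signs of their arguments.

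## 1 Introduction

Recurrent neural networks (RNNs) model systems whose hidden state is driven by external inputs. Since the same weights act at every step, one network can be run for an unlimited time.

In 2006 Schäfer and Zimmermann [1] derived a universal approximation theorem for RNNs from the feedforward theorem of Hornik, Stinchcombe, and White [2]. In their statement the state transition need only be measurable, any continuous sigmoid will do, and the horizon is finite. A continuous network cannot follow a jump uniformly, so for a discontinuous transition the approximation has to be understood in probability, as in [3], or in the mean. The network then errs on rare inputs, and in a system with permanent memory such errors can persist. This raises two questions. Which discontinuous systems can be approximated for all time? Is the choice of sigmoid still irrelevant?

The standard results for an infinite horizon concern targets that forget their remote past. They cover fading memory filters [4], integrable functionals of a stationary input history [5], and stable or contracting systems [6,7]. A counter belongs to none of these classes. On the other hand, sigmoid RNNs simulate every finite automaton for all time if the inputs come from a finite alphabet [8]. Known obstacles to tracking an automaton rely on a recurrence that is affine in the state [9,10] or on noise inside the network [11]. Marino [12] showed that a continuous device cannot always decide about an analog input in bounded time. This does not settle our questions, because a network can postpone a decision and resolve it later.

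In this paper we answer both questions for finite systems with scalar inputs or polyhedral switching. The obstacle we find applies to noise-free nonlinear networks of any size with exact real weights, and a construction shows that it is the only one.

The closest earlier ideas come from complexity theory. Grigoriev, Karpinski, and Smolensky [13] bound the depth of analytic decision trees by reducing the signs of analytic tests to the signs of their leading monomials. The special role of parities, as opposed to other counts of signs, already appears there. Grigoriev [14] uses the rank of the leading exponents to bound the number of polynomial values needed to recognize an orthant. We need a version with an arbitrary decoder that is correct only almost everywhere. We obtain it from an elementary special case of local monomialization [15,16], which we prove directly.

Section 2 describes the systems and networks. We then treat feedforward maps (sec. 3) and use them to prove the approximation theorem for RNNs (sec. 4). A summary and open questions close the paper (sec. 5).

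## 2 Finite Open Dynamical Systems and Recurrent Neural Networks

A *finite open dynamical system* is given by

$$
\begin{aligned} s_{t+1}&=g(s_t,u_t) &&\text{state transition}\\ y_t&=h(s_t) &&\text{output equation}\end{aligned}\tag{1}
$$

The states lie in a finite set $Q$, the initial state $s_0$ is fixed, $g$ is measurable, and $h$ takes values in a Euclidean space. The inputs $u_0,u_1,\dots$ are independent with a common law $\mu$ on $U=[-1,1]^I$. We assume that $\mu$ has a bounded density which is positive almost everywhere (a.e.).

Each input defines a map $\chi(u)=g(\cdot,u)$ of $Q$, called a *letter*. After changing $g$ on a null set, every letter occurs with positive probability. An input sequence $\mathbf u\in U^k$ spells a word $\chi(\mathbf u)$. Words act on $Q$ from the right, so $s_t=s_0\chi(u_0,\dots,u_{t-1})$.

The system is *polyhedral* if $\chi$ is a.e. constant on each cell of a finite arrangement of hyperplanes. It is *reduced* if every state has the form $s_0w$, and any two states $s\ne s'$ satisfy $h(sw)\neq h(s'w)$ for some, possibly empty, word $w$.

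The permanent memory of the system is described by a classical object of automata theory, the Suschkewitsch group [17]. Choose a nonempty word $v$ whose image $R=Qv$ is as small as possible. By minimality $v$ permutes $R$. Replacing $v$ by a power, we assume that it fixes $R$ pointwise. For any word $w$ define

$$[w]:R\to R,\qquad s\mapsto swv .$$

Again by minimality, $[w]$ is a permutation. Moreover

$$[\emptyset]=1,\qquad [wvw']=[w][w'].\tag{2}$$

Hence the permutations $[w]$ form a finite group $H$.

A set $Qw$ of size $|R|$ is called a *minimal image*. It equals $Rw$, every word is injective on it, and $v$ maps it bijectively onto $R$.

As in [1], an RNN has the form

$$
\begin{aligned} x_{t+1}&=f(Ax_t+Bu_t-\theta)\\ \hat y_t&=Cx_t ,\end{aligned}\tag{3}
$$

with a freely chosen initial state $x_0\in\mathbb R^J$. The sigmoid $f$ acts componentwise. It is continuous and monotonically increasing, with limits $0$ and $1$. Other limits, as for tanh, can be absorbed into the weights and one constant neuron. Throughout, *analytic* means real analytic on a neighbourhood of the set in question.

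We will describe networks by *registers*, i.e., by the components of a recursion

$$r_{t+1}=Vf(Wr_t+Bu_t-\theta).\tag{4}$$

The substitution $r_t=Vx_t$, $A=WV$ from [1] turns (4) into (3), and any of the registers can serve as outputs. Giving each register its own neurons, we may take $V$ surjective, so $r_0$ is arbitrary.

We say that a system can be *approximated for all time* if for every $\varepsilon>0$ some RNN satisfies $\sup_t\mathbb E|\hat y_t-y_t|^2<\varepsilon$.

## 3 Parity Theorem for Feedforward Maps

Our constructions use the following result.

**Theorem 1. (Hornik, Stinchcombe, and White [2])** *For a sigmoid $f$, the maps $x\mapsto Vf(Wx-\theta)$ approximate every continuous vector-valued function uniformly on compact sets.*

For the lower bound we need to know what a fixed number of analytic outputs can encode exactly.

**Definition 1.** *A map $\Phi$ on a box $\Omega\subset\mathbb R^k$ has width at most $D$ if $\Phi=m\circ G$ a.e. for some analytic $G:\Omega\to\mathbb R^D$ and some map $m$.*

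For example, $G$ may be a tanh network of any depth with $D$ output neurons. The decoder $m$ is unrestricted.

**Definition 2.** *A parity on $\{\pm1\}^k$ is a function $\epsilon\mapsto\prod_{i\in S}\epsilon_i$ with $S\subset\{1,\dots,k\}$.*

**Theorem 2. (Parity Theorem for Analytic Maps)** *Let $\Phi$ be a map on $\{\pm1\}^k$. Then $\xi\mapsto\Phi(\operatorname{sgn}\xi)$ has width at most $D$ on some neighbourhood of $0\in\mathbb R^k$ if and only if $\Phi$ is a function of $D$ parities.*

*Proof.* A parity of signs is the sign of a monomial, which proves sufficiency. For necessity let $\Phi(\operatorname{sgn}\xi)=m(G(\xi))$ a.e. near $0$. We use two kinds of substitutions near $0$.

- The first is $\xi_i=\prod_{j\ge i}\eta_j^{M^{j-i}}$ with a positive integer $M$. It gives $\xi^\alpha=\eta^{\alpha E}$, where $(\alpha E)_j=\sum_{i\le j}\alpha_iM^{j-i}$. The matrix $E$ is unitriangular and nonnegative.
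- The second is the change to coordinates $\tilde\eta_i=\eta_ie^{\lambda_i\omega(\eta)}$, where $\lambda\in\mathbb R^k$, $\omega$ is analytic and $\omega(0)=0$. Its derivative at $0$ is the identity.

Any composition $\psi$ of such substitutions is analytic and fixes $0$. Off the coordinate hyperplanes it is a local diffeomorphism, so it pulls null sets back to null sets. It acts on sign vectors by an automorphism of the group $\{\pm1\}^k$.

We claim that $\psi$ can be chosen so that all exponents in the Taylor series of $G\circ\psi$ lie in a subspace of $\mathbb Q^k$ of dimension at most $D$. Suppose that the exponents of the first $d$ components already lie in a subspace $\Lambda$ of dimension at most $d$. Write the next component as $G'+G''$, where $G'$ collects the terms with exponents in $\Lambda$. Both series converge absolutely near $0$. If $G''=0$, nothing has to be done.

Otherwise let $\beta\notin\Lambda$ be the lexicographically least exponent of $G''$. By Dickson's lemma, $G''$ has finitely many exponents $\alpha^l$ such that each of its exponents dominates one of them componentwise. The first nonzero entry of $\alpha^l-\beta$, if any, is positive. Hence $(\alpha^l-\beta)E\ge0$ for all $l$ when $M$ is large. After the first substitution we therefore have

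$$G''=c\,\eta^{\beta E}e^{\omega(\eta)}$$

with $c\neq0$, $\omega$ analytic and $\omega(0)=0$.

Choose $\lambda$ orthogonal to $\Lambda E$ with $\lambda\cdot\beta E=1$, and make the second substitution. Then $\tilde\eta^\alpha=\eta^\alpha$ for all exponents $\alpha\in\Lambda E$, while $G''=c\,\tilde\eta^{\beta E}$. The first $d+1$ components now have exponents in $\Lambda E+\mathbb Q\,\beta E$. The claim follows by induction, starting from $\Lambda=\{0\}$.

Let $\Lambda$ be the final subspace. The lattice $\Lambda\cap\mathbb Z^k$ has rank at most $D$. Therefore the sign vectors $\epsilon$ with $\epsilon^\alpha=1$ for all $\alpha$ in this lattice form a subgroup of index at most $2^D$. Each of them satisfies

$$G(\psi(\epsilon\eta))=G(\psi(\eta)).$$

For almost every small $\eta$, the decoder is correct at both $\psi(\eta)$ and $\psi(\epsilon\eta)$. Since $\psi$ acts on signs by an automorphism, $\Phi$ is constant on the cosets of a subgroup of index at most $2^D$. Such a subgroup is the common kernel of $D$ parities. q. e. d.

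**Corollary 1.** *Let $\varphi$ map $\{\pm1\}^2$ into a group and let $n>2^D$. Suppose that $\varphi(\operatorname{sgn}\xi^1)\cdots\varphi(\operatorname{sgn}\xi^n)$ has width at most $D$ near $0\in(\mathbb R^2)^n$. Then $\varphi(-\epsilon_1,\epsilon_2)\varphi(\epsilon_1,\epsilon_2)^{-1}$ is the same for all four $\epsilon$.*

*Proof.* Take the $D$ parities from theorem 2. For some $i<j$, the first coordinates of $\xi^i$ and $\xi^j$ occur in exactly the same ones. Flipping both leaves the product unchanged. Denote the flip by a prime and cancel the outer factors. This gives

$$\varphi(\epsilon^{i\prime})\,Y\,\varphi(\epsilon^{j\prime})=\varphi(\epsilon^i)\,Y\,\varphi(\epsilon^j),$$

where $Y$ is the product of the factors in between. Thus $\varphi(\epsilon^{j\prime})\varphi(\epsilon^j)^{-1}$ equals an expression which does not involve $\epsilon^j$. q. e. d.

To apply this to a transition that is merely measurable, we show that bounded width forces regularity.

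**Lemma 1.** *Let $\varphi$ be a measurable map from $U$ to a finite group and let $n>D$. Suppose that $\varphi(u_1)\cdots\varphi(u_n)$ has width at most $D$ on $U^n$. Then there is an analytic $\zeta\not\equiv0$ on $U$ such that $\varphi$ agrees a.e. with a locally constant map on $\{u\in\operatorname{int}U:\zeta(u)\ne0\}$.*

*Proof.* Let the product equal $m\circ G$ a.e., and let $r\le D$ be the maximal rank of the Jacobian of $G$. Choose an $r\times r$ minor $\Delta\not\equiv0$, with $\Delta=1$ if $r=0$. Since $n>r$, some $u_i$ contributes no column to $\Delta$. Write $u=u_i$ and collect the other variables in $u'$. The product has the form $Y_1(u')\varphi(u)Y_2(u')$.

Almost every interior point $u'_*$ has the following two properties. First, $\zeta=\Delta(\cdot,u'_*)$ does not vanish identically. Second, the level set $Z$ of $(Y_1,Y_2)$ through $u'_*$ meets every neighbourhood of $u'_*$ in positive measure. Fix such a point, and let $u_*$ be an interior point with $\zeta(u_*)\ne0$.

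Near $(u_*,u'_*)$ we obtain new coordinates by replacing the $r$ variables in $\Delta$ with the $r$ components of $G$ in $\Delta$. By the constant rank theorem, $G$ depends on these $r$ coordinates only. Move $u$ from $a$ to $b$ and keep all other new coordinates fixed. This defines diffeomorphisms $T_{a,b}$ on a fixed small ball around $u'_*$ with

$$G(b,T_{a,b}u')=G(a,u').$$

They tend to the identity in $C^1$ as $a,b\to u_*$. For $a,b$ close to $u_*$, the set of $u'\in Z$ with $T_{a,b}u'\in Z$ therefore has positive measure.

For $a$ and $b$ outside a fixed null set, the decoder is correct at $(a,u')$ and at $(b,T_{a,b}u')$ for almost all these $u'$. Cancelling $Y_1$ and $Y_2$ gives $\varphi(a)=\varphi(b)$. So $\varphi$ is a.e. constant near $u_*$. q. e. d.

## 4 All-Time Approximation Theorem for RNNs

In this section we assume that **$I=1$ or the system is polyhedral**. For a normal subgroup $N$ of $H$, we write $[w]_N$ for the class of $[w]$ in $H/N$.

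**Definition 3.** *The system has a parity form modulo $N$ if, for all $k$ and almost all $(u_1,\dots,u_k)$,*

$$[\chi(u_1,\dots,u_k)]_N=\Big(\prod_{i=1}^k\prod_{\ell\in\mathcal L}\tau_{i,\ell}^{\,\mathbf 1\{\ell(u_i)<0\}}\Big)\gamma_k .\tag{5}$$

*Here $\mathcal L$ is a finite set of nonconstant affine functions. The elements $\tau_{i,\ell}\in H/N$ commute with each other, satisfy $\tau_{i,\ell}^2=1$, and are periodic in $i$. The sequence $\gamma_k\in H/N$ is eventually periodic.*

In other words, modulo $N$ the permanent memory is an affine function over $\mathbb F_2$ of threshold bits of the inputs.

**Proposition 1.** *The following are equivalent.*

*(i) The maps $\mathbf u\mapsto[\chi(\mathbf u)]_N$ on $U^k$ have width at most $D$, for some $D$ independent of $k$.*

*(ii) The system has a parity form modulo $N$.*

*Proof.* Assume (ii) with period $p$. For each $k$, the $p|\mathcal L|$ polynomials $\prod_{i\equiv j\ (\mathrm{mod}\ p)}\ell(u_i)$ determine the value of (5) a.e. This gives (i).

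Now assume (i) and drop the subscript $N$. We proceed in three steps.

*Step 1: regularity.* Call letters $a,b$ equivalent if $[waw']=[wbw']$ for all words $w,w'$. For fixed $w,w'$ put $\varphi(u)=[w\chi(u)w']$. By equation (2),

$$\varphi(u_1)\cdots\varphi(u_{D+1})=[w\chi(u_1)w'\,v\,w\chi(u_2)w'\,v\cdots v\,w\chi(u_{D+1})w'].$$

Every word has positive probability. By Fubini's theorem we can therefore fix inputs spelling the copies of $w,w',v$ so that the decoder in (i) is correct for almost all $(u_1,\dots,u_{D+1})$. Thus lemma 1 applies to $\varphi$.

Finitely many pairs $(w,w')$ separate all inequivalent letters. Let $\zeta$ be the product of the corresponding analytic functions. From now on we identify equivalent letters, which does not affect any $[w]$. After a change on a null set, $\chi$ is locally constant on $U_0=\{u\in\operatorname{int}U:\zeta(u)\ne0\}$. If only one letter remains, (ii) is immediate, so assume there are at least two.

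*Step 2: commuting involutions.* On a segment with endpoints in $U_0$, the function $\zeta$ has finitely many zeros. Hence $\chi$ is a step function along it. Call two different letters *neighbours* if they are consecutive values along the segment for a non-null set of pairs of endpoints. On almost every segment, all changes of letter are between neighbours. The graph of neighbours is therefore connected.

Take a word of length $k\geq 2$, two positions $i\neq j$, and two edges $e,e'$ of this graph. Let $\epsilon_1$ choose the letter at $i$ from $e$, and let $\epsilon_2$ choose the letter at $j$ from $e'$. Denote the value of $[\cdot]$ on the resulting word by $\varphi(\epsilon)$.

We check that $\varphi$ satisfies the hypothesis of corollary 1. Form $2^D+1$ copies of the word, separated by $v$. In each copy write the inputs at $i$ and $j$ as $(1-\xi)u'+\xi u''$, each with its own parameter $\xi\in(0,1)$ and endpoints $u',u''$. This parametrization pulls null sets back to null sets. By Fubini's theorem, for almost every choice of the endpoints and of the remaining inputs, the decoder is correct for almost all parameters. Among these choices there is one for which the remaining inputs spell the required letters and each segment shows the required change of letter, since a product of non-null sets is not null. Shifting each parameter, and reflecting it if necessary, puts this change at $0$. The hypothesis now follows from (2).

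Let $w'$ arise from $w$ by exchanging the letter at position $i$ along $e$, and put $\tau=[w'][w]^{-1}$. By corollary 1, $\tau=\tau^{-1}$, and $\tau$ does not change if any other letter of $w$ is replaced by a neighbour. By connectedness, $\tau$ depends only on $k$, $i$ and $e$.

By (2), appending $vw''$ to both words leaves $\tau$ unchanged, for any word $w''$. So $\tau=\tau(i,e)$ is independent of $k$, and the case $k=1$ is covered as well. Prefixing $v$ gives $\tau(i+|v|,e)=\tau(i,e)$.

Exchanging letters at positions $i\ne j$ in either order shows that $\tau(i,e)$ and $\tau(j,e')$ commute. For $i=j$, replace $j$ by $j+|v|$. Hence these elements generate an elementary abelian $2$-group $\mathcal V$.

Fix a letter $a_*$ and, for every letter $a$, a path from $a_*$ to $a$. Let $\phi_i(a)$ be the product of the $\tau(i,e)$ along this path. Changing the letters of $a_*^k$ one after the other gives

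$$[a_1\cdots a_k]=\phi_1(a_1)\cdots\phi_k(a_k)\,[a_*^k],\qquad \phi_i(a)\in\mathcal V,\quad\phi_{i+|v|}=\phi_i .\tag{6}$$

*Step 3: thresholds.* If $I=1$, then $\zeta$ has finitely many zeros in $U$. So under either of our assumptions, $\chi$ is a.e. constant on the cells cut out of $\operatorname{int}U$ by finitely many distinct hyperplanes $\{\ell=0\}$, $\ell\in\mathcal L$. The *jump* of $\phi_i\circ\chi$ at a facet is the quotient of its values on the two sides.

We claim that all facets in one hyperplane $\{\ell=0\}$ have the same jump. For $I=1$ there is only one such facet. For $I\ge2$, by convexity it suffices to compare two facets that share a face of codimension two in $\operatorname{int}U$.

Let $u_*$ be a relative interior point of this face, so that every hyperplane of the arrangement through $u_*$ contains the face. Choose a basis $d_1,\dots,d_I$ with $d_2,\dots,d_I$ parallel to $\{\ell=0\}$ and $d_3,\dots,d_I$ parallel to the face. Substitute

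$$u=u_*+\xi_1\xi_2^2d_1+\xi_2d_2+\dots+\xi_Id_I .$$

For small $\xi$ with $\xi_1\xi_2\ne0$, the sign of $\xi_1$ determines on which side of $\{\ell=0\}$ the point $u$ lies. The sign of $\xi_2$ does the same for every other hyperplane through $u_*$. Thus

$$[a_*^{i-1}\chi(u)]=\varphi(\operatorname{sgn}\xi_1,\operatorname{sgn}\xi_2)$$

for some $\varphi$, and the four sign patterns give the two sides of the two facets.

The substitution is a local diffeomorphism for $\xi_2\ne0$. As before, form $2^D+1$ copies separated by $v$, and use Fubini's theorem to fix all variables except $\xi_1,\xi_2$ in each copy. Corollary 1 and equation (6) show that the two jumps agree.

Let $\tau_{i,\ell}$ be the common jump. The function $\phi_i(\chi(u))\prod_\ell\tau_{i,\ell}^{\mathbf 1\{\ell(u)<0\}}$ has no jumps, so it equals a constant $\phi_i^0\in\mathcal V$. Now (6) becomes (5) with $\gamma_k=\phi_1^0\cdots\phi_k^0[a_*^k]$. The first factor is periodic in $k$. The second is eventually periodic, because the powers of a map of a finite set are. q. e. d.

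Property (i) holds for $N=H$. It is preserved under intersections of normal subgroups, by concatenating the analytic maps. This justifies the following definition.

**Definition 4.** *Let $H_0$ be the smallest normal subgroup of $H$ modulo which the system has a parity form. The blocks of a minimal image $P$ are the preimages of the $H_0$-orbits under $v:P\to R$.*

*Put $R_t=Q\chi(u_0,\dots,u_{t-1})$. If $R_t$ is a minimal image, let $\bar y_t$ be the mean of $h$ over the block of $R_t$ that contains $s_t$. Otherwise let $\bar y_t=y_t$. Finally let*

$$e^*=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\bar y_t-y_t|^2.\tag{7}$$

The limit exists because $(R_t,s_t)$ is a finite Markov chain. As $H_0$ is normal, every $[w]$ permutes its orbits. Hence the blocks of $Rw$ are exactly the images of the $H_0$-orbits under $w$.

**Theorem 3. (All-Time Approximation Theorem for Analytic RNNs)** *Let the finite system (1) have scalar inputs or be polyhedral, and let $f$ be any analytic sigmoid.*

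*(a) For every $\varepsilon>0$ there is an RNN (3) with $\sup_t\mathbb E|\hat y_t-\bar y_t|^2<\varepsilon$.*

*(b) Every RNN (3) satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\hat y_t-y_t|^2\ge e^*.\tag{8}$$

*The same bound holds for every model $x_{t+1}=F(x_t,u_t)$, $\hat y_t=\hat h(x_t)$ in which $F$ is analytic on $\mathbb R^J\times U$, $\hat h$ is continuous, and the states stay in a compact set.*

*In particular, $e^*$ is the infimum of the long-run error over all RNNs with activation $f$.*

*Proof.* We first construct the networks in (a) and then prove the bound (b).

**First step: the construction.** Take the parity form modulo $H_0$. Let $p\ge2$ be a period of the $\tau_{i,\ell}$ and an eventual period of $\gamma_k$. For $\ell\in\mathcal L$ define running parities by

$$\pi^\ell_t=\pi^\ell_{t-p}\operatorname{sgn}\ell(u_t),\qquad \pi_t^\ell=1\ \text{ for }t<0 .$$

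Let $L\ge3$ and $t\ge2L$. With a probability that tends to one as $L\to\infty$, uniformly in $t$, the word $v$ occurs both within the first $L$ and within the last $L$ letters of $\chi(u_0,\dots,u_{t-1})$. Using its first and last occurrence, write the word as $w'vwvw''$. The block of $s_t$ is then $(s_0w'v)[w]H_0w''$.

By (5), for all $t$ from some $t_0\ge2L$ on, this block is almost surely a fixed measurable function of the following data:

- the first $L$ and the last $L$ inputs;
- the residue of $t$ modulo $p$;
- the parities $\pi^\ell_{t-L-1},\dots,\pi^\ell_{t-L-p}$ for $\ell\in\mathcal L$.

The last two items take finitely many values. For each value, approximate the resulting output in $L^2(\mu^{2L})$ by a continuous function of the $2L$ inputs. Then round the first $L$ inputs to a fine grid, so that they enter only through the signs of finitely many affine functions. For $t<t_0$, approximate $\bar y_t$ by a continuous function of $u_0,\dots,u_{t-1}$. We obtain a bounded sequence $\tilde y_t$ for which $\sup_t\mathbb E|\tilde y_t-\bar y_t|^2$ is as small as we wish. It remains to approximate $\tilde y_t$.

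The analytic sigmoid $f$ is strictly increasing, and there is a point $b$ with $f'(b)>0$ and $f''(b)\ne0$. We use a variant of the four-neuron multiplier of [18], together with an amplifier of gain $K$:

$$\Psi(z,a)=\frac{f(b+z+a)-f(b+z)-f(b+a)+f(b)}{f''(b)},\qquad \sigma(z)=\delta\big(f(b+Kz)-f(b)\big).$$

Note that $\Psi(z,a)=\int_0^z\int_0^a f''(b+\xi+\eta)/f''(b)\,d\eta\,d\xi$. Hence there are constants $0<c\le\delta\le1$, independent of $K$, such that

$$
\begin{aligned}
&\operatorname{sgn}\Psi(z,a)=\operatorname{sgn}(za),&&|\Psi(z,a)|\ge|za|/2 &&\text{for }|z|,|a|\le\delta,\\
&\operatorname{sgn}\sigma(z)=\operatorname{sgn}z,&&c\min(1,K|z|)\le|\sigma(z)|\le\delta&&\text{for all }z.
\end{aligned}\tag{9}
$$

The signs in (9) are exact, however small the arguments are. Call a value *clear* if its modulus is at least $c$. We take $K\ge2/c^2$, so that $\sigma$ maps clear values to clear values. The network has four groups of registers.

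*Recent inputs.* Put $d^1_{t+1}=f(u_t)$ and $d^{j+1}_{t+1}=f(d^j_t)$ for $1\le j<t_0$, with initial values zero. For $t\ge j$, the input $u_{t-j}$ is a continuous function of $d_t^j$.

*Time.* Take a ring of $p$ registers, each applying $\sigma$ to its predecessor. Start one at $c$ and the others at zero. At any time exactly one is clear and the others are zero, which identifies $t$ modulo $p$.

Also put $e^0_{t+1}=0$ and $e^{j+1}_{t+1}=\sigma(e^j_t)$ for $0\le j<t_0$, with $e^0_0=c$ and all other initial values zero. Then $e^j_t$ is clear for $t=j$ and zero otherwise.

*Initial inputs.* For every affine function $\ell$ in use, put $a_0=c$ and $a_{t+1}=\sigma(\ell(u_t))$. To store $\operatorname{sgn}\ell(u_i)$ for $i<L$, use

$$q_{t+1}=\Psi(e^{i+1}_t,a_t),\qquad \lambda_{t+1}=\sigma(\lambda_t+q_t),\qquad q_0=\lambda_0=0 .$$

Only $q_{i+2}$ is nonzero. So $\lambda_t$ has the required sign for all $t\ge i+3$. It is clear at all these times if $Kc^2\min(1,|\ell(u_i)|)\ge2$, and the probability of this tends to one as $K\to\infty$.

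*Parities.* For $\ell\in\mathcal L$ put

$$z^0_{t+1}=\Psi(z^{p-1}_t,a_t),\qquad z^{j+1}_{t+1}=\sigma(z^j_t)\quad(0\le j<L+p),$$

with all initial values equal to $c$. By (9) and induction, almost surely $\operatorname{sgn}z^j_t=\pi^\ell_{t-2-j}$ for all $t$ and $j$.

To control the moduli, let

$$Y_t=\max\Big(0,\log\frac{c}{|z^1_t|}\Big),\qquad \omega_t=\log\frac{2}{c^2\min(1,|\ell(u_t)|)},$$

and put $Y_t=0$ for $t<0$. By (9) we have $Y_t=0$ for $t\le2$, and

$$Y_t\le\max\big(0,\;Y_{t-p}+\omega_{t-3}-\log K\big)\qquad\text{for }t\ge3 .$$

The $\omega_t$ are independent and identically distributed. They are integrable because the density of $\mu$ is bounded. Iterating the inequality gives

$$\sup_t\mathbb P(Y_t>0)\le\mathbb P\Big(\sup_{j\ge1}\frac1j\sum_{i<j}\omega_i>\log K\Big).$$

By the strong law of large numbers, the right side tends to zero as $K\to\infty$. Thus each $z^j_t$ with $j\ge1$ is clear with a probability that tends to one, uniformly in $t$.

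It remains to add the output. Consider $u_{t-1}$ together with the values at time $t-1$ of the registers $d^j$, the time registers, the registers $\lambda$, and the $z^j$ with $j\ge1$. These values lie in a cube independent of $K$. The sign function is continuous on the closed set of values that are zero or clear. By Tietze's theorem there is therefore a continuous function on the cube, independent of $K$ and $t$, which equals $\tilde y_t$ whenever $1\le t<t_0$, and whenever $t\geq t_0$ and these registers $\lambda$ and $z^j$ are clear.

Approximate this function uniformly by theorem 1, and use the result as the update of the output registers, starting from $\bar y_0$. The output is bounded independently of $K$, and the exceptional probability tends to zero uniformly in $t$. A large $K$ thus gives (a).

**Second step: the lower bound.** RNNs are special cases of the general model in (b), so we treat the latter. The triple $(x_t,R_t,s_t)$ is a Markov chain that stays in a compact set. Its transition operator preserves bounded continuous functions, because $F$ is continuous and the other two coordinates are discrete.

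Average the laws of the chain over $t<T$. Pass to a weak limit $\Pi$ along a subsequence that realizes the limit inferior in (8). By the Krylov–Bogolyubov argument, $\Pi$ is invariant. Let $(X,P,S)$ have law $\Pi$. The left side of (8) equals $\mathbb E|\hat h(X)-h(S)|^2$. Since $v$ eventually occurs, $P$ is almost surely a minimal image, and $S\in P$.

Let $m(X,P)\in\mathbb R^Q$ be the conditional law of $S$ given $(X,P)$. Words act on laws by taking images. Let $(X',P',S')$ be the successor of $(X,P,S)$ under an independent input $u$. By invariance and the tower property,

$$m(X',P')=\mathbb E\big[m(X,P)\chi(u)\,\big|\,X',P'\big].$$

Letters are injective on $P$, so $m(X,P)\chi(u)$ has the same Euclidean norm as $m(X,P)$. By invariance, the conditional expectation thus preserves the $L^2$ norm. As it is an orthogonal projection, we conclude that $m(X',P')=m(X,P)\chi(u)$ almost surely.

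Write $F(x,\mathbf u)$ for the state reached from $x$ under the inputs $\mathbf u$. By iteration, $\Pi$-almost every $(x,P)$ satisfies

$$m\big(F(x,\mathbf u),P\chi(\mathbf u)\big)=m(x,P)\chi(\mathbf u)\qquad\text{for all }k\text{ and a.e. }\mathbf u\in U^k.\tag{10}$$

Fix such a pair and put $\nu=m(x,P)v$, a law on $R$. For each $\gamma\in H$ choose a word $w_\gamma$ with $[w_\gamma]=\gamma$. Given $k$, Fubini's theorem provides inputs $\mathbf a_\gamma$ spelling $vw_\gamma v$ and $\mathbf b_\gamma$ spelling $v$ for which (10) yields

$$m\big(F(x,\mathbf a_\gamma\mathbf u\mathbf b_\gamma),R\big)=\nu\,\gamma\,[\chi(\mathbf u)]\qquad\text{for a.e. }\mathbf u\in U^k .$$

So the analytic map $\mathbf u\mapsto\big(F(x,\mathbf a_\gamma\mathbf u\mathbf b_\gamma)\big)_{\gamma\in H}$ determines a.e. how $[\chi(\mathbf u)]$ acts on the orbit $\nu H$.

Let $N$ be the kernel of the action of $H$ on this orbit. We have shown that $[\chi(\mathbf u)]_N$ has width at most $J|H|$ for every $k$. Proposition 1 gives $H_0\subset N$. Hence $\nu$ is invariant under $H_0$, and $m(x,P)$ is constant on each block of $P$.

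Consequently, given $X$, $P$ and the block of $S$, the state $S$ is uniform on that block. The mean of $h$ over the block therefore predicts $h(S)$ at least as well as $\hat h(X)$ does. Its mean square error is $e^*$, because $(P,S)$ has the limiting averaged law of $(R_t,s_t)$. This proves (8). q. e. d.

**Corollary 2.** *A reduced system as in theorem 3 can be approximated for all time by RNNs with a given analytic sigmoid if and only if it has a parity form modulo the trivial subgroup. Otherwise $e^*>0$.*

*Proof.* If $H_0$ is trivial, then $\bar y_t=y_t$ and part (a) applies.

Otherwise some $H_0$-orbit contains two states, and some word $w$ distinguishes them. For one of them, say $s$, the value $h(sw)$ differs from the mean of $h$ over its block in $Rw$. The pair $(R,s)$ is reachable in the chain $(R_t,s_t)$, by a word leading to $s$ followed by $v$. It is recurrent, because any word $w'$ is undone by $vw''v$ with $[w'']=[w']^{-1}$. Hence $(Rw,sw)$ has positive weight in the limiting averaged law, and $e^*>0$. q. e. d.

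**Corollary 3.** *Let $I=1$ and $s_{t+1}=s_t\chi(u_t)$ in a finite group $\Gamma$, where $\chi$ is a step function whose values generate $\Gamma$. Let $h(s)$ be the unit vector indexed by $s$. Let $\Gamma_1$ be the normal subgroup generated by the quotients $ab^{-1}$ of letters. Then $H_0$ is generated by the squares of the elements of $\Gamma_1$, and*

$$e^*=1-1/|H_0| .$$

*Proof.* Here $H=\Gamma$, and $[w]$ is the product of the letters of $w$. Changing one letter from $b$ to $a$ multiplies $[w]$ on the left by a conjugate of $ab^{-1}$, and every conjugate occurs in this way. A parity form modulo $N$ therefore forces $\Gamma_1N/N$ to be an elementary abelian $2$-group. Equivalently, $N$ contains all squares of elements of $\Gamma_1$.

Conversely, suppose that $N$ contains these squares. In the identity

$$a_1\cdots a_k=\Big(\prod_{i=1}^k a_*^{i-1}a_ia_*^{-i}\Big)a_*^k,$$

the factors in the bracket lie in $\Gamma_1$, are periodic in $i$, and are step functions of the inputs. This gives a parity form modulo $N$. Finally, the blocks are the cosets of $H_0$, which yields the value of $e^*$. q. e. d.

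**Remark 1.** These results decide the following examples.

- For the number of negative inputs modulo $q$ we get $H_0=2\mathbb Z_q$. Thus $e^*=0$ for $q=2$. For $q=3$ we have $e^*=2/3$, the error of the constant output $(\frac13,\frac13,\frac13)$. For $q=4$ only the parity survives.
- Every shift register $s_{t+1}=Ms_t+\mathbf 1\{u_t<0\}\,b$ over $\mathbb F_2$ with invertible $M$ can be approximated for all time, since $\Gamma_1$ consists of translations.
- The parity of the number of upward crossings $u_{t-1}<0<u_t$ cannot, although here $H=\mathbb Z_2$. With $v=(-)$, the words $(--),(+-),(-+),(++)$ have the values $0,1,1,1$, which contradicts (5).
- For $I=1$, the parity of the number of visits to a measurable set can be approximated for all time exactly when the set is, up to a null set, a finite union of intervals. For $I=2$ this is possible for a half-plane, but not for a quadrant.

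**Remark 2.** Part (b) also covers gated recurrent units and standard LSTM networks without peephole connections. Their updates are analytic and their states are bounded. For the LSTM cell, boundedness holds because the forget gates stay bounded away from one.

**Remark 3.** The assumption that $I=1$ or the system is polyhedral enters the lower bound only in step 3 of proposition 1. For any $I$ and any measurable $g$, the bound (8) holds if $H_0$ is defined by property (i). Hence equation (6), with $N$ trivial, is necessary for approximating any reduced finite system for all time.

Finally we show that the restriction to parities is caused by analyticity.

**Proposition 2.** *Let $f(a)=\min(1,\max(0,a))$. Every finite system with $I=1$ for which $\chi$ is a step function can be approximated for all time by RNNs with activation $f$.*

*Proof.* Let $\chi=a_j$ on $(b_{j-1},b_j)$, where $-1=b_0<\dots<b_n=1$. Let $d(u)$ be the distance from $u$ to the points $b_j$. For large $K$, the register

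$$\kappa^j_{t+1}=f\big(K(u_t-b_{j-1})\big)-f\big(K(u_t-b_j)+1\big),\qquad\kappa^j_0=0,$$

equals $\min(1,Kd(u_t))$ if $u_t\in(b_{j-1},b_j)$, and zero otherwise. Add an identity letter $a_0$ with $\kappa^0_0=1$ and $\kappa^0_t=0$ for $t\ge1$. Let $r_0\in\mathbb R^Q$ be the unit vector of $s_0$, and put

$$r^{s'}_{t+1}=\sum_{(s,j):\,sa_j=s'}\big(f(\kappa^j_t)-f(\kappa^j_t-Kr^s_t)\big).$$

Each summand equals $\min(\kappa^j_t,Kr^s_t)$. Hence $r_{t+1}$ is almost surely $\rho_t$ times the unit vector of $s_t$, where $\rho_0=1$ and $\rho_{t+1}=\min(1,Kd(u_t),K\rho_t)$. It follows that

$$\mathbb P(\rho_t<1)\le\sum_{j\ge1}\mu\{d<K^{-j}\}=O(1/K).$$

So $r_{t-1}$ and $\kappa_{t-1}$ are unit vectors with probability $1-O(1/K)$, uniformly in $t\geq1$. In that case they determine $s_{t-1}$. Approximate each function $u\mapsto h(g(s,u))$ in $L^2(\mu)$ by a continuous one. The output registers are then obtained from theorem 1, as in the proof of theorem 3. q. e. d.

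## 5 Conclusion

We determined the optimal long-run error of analytic RNNs for finite open dynamical systems with scalar inputs or polyhedral switching. It is the same for all analytic sigmoids. Apart from initial inputs, recent inputs and a periodic clock, only parities of threshold bits help to predict the output forever. A piecewise linear sigmoid is not restricted in this way. The choice of activation function, which plays no role on a finite horizon, therefore matters on an infinite one.

Two questions remain open. First, our lower bound is a limit statement about each fixed network, and it gives no rate for the loss of memory in terms of the weights. Second, for vector inputs with curved switching surfaces we have a necessary condition (rem. 3), but we do not know which surfaces a given sigmoid can follow for all time.

## References

1. Schäfer, A.M., Zimmermann, H.G.: Recurrent neural networks are universal approximators. In: ICANN 2006, Part I. LNCS 4131, Springer (2006) 632–640
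2. Hornik, K., Stinchcombe, M., White, H.: Multilayer feedforward networks are universal approximators. Neural Networks **2** (1989) 359–366
3. Hammer, B.: On the approximation capability of recurrent neural networks. Neurocomputing **31** (2000) 107–123
4. Grigoryeva, L., Ortega, J.P.: Echo state networks are universal. Neural Networks **108** (2018) 495–508
5. Gonon, L., Ortega, J.P.: Reservoir computing universality with stochastic inputs. IEEE Transactions on Neural Networks and Learning Systems **31** (2020) 100–112
6. Hanson, J., Raginsky, M.: Universal simulation of stable dynamical systems by recurrent neural nets. In: Learning for Dynamics and Control (2020)
7. Bishop, A.N.: Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018 (2022)
8. Carrasco, R.C., Forcada, M.L., Valdés-Muñoz, M.A., Ñeco, R.P.: Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. Neural Computation **12** (2000) 2129–2174
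9. Grazzi, R., et al.: Unlocking state-tracking in linear RNNs through negative eigenvalues. In: International Conference on Learning Representations (2025)
10. Chung, J., Choi, H., Kim, S.J.: Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755 (2026)
11. Maass, W., Sontag, E.D.: Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. Neural Computation **11** (1999) 771–782
12. Marino, L.R.: General theory of metastable operation. IEEE Transactions on Computers **C-30** (1981) 107–115
13. Grigoriev, D., Karpinski, M., Smolensky, R.: Randomization and the computational power of analytic and algebraic decision trees. Computational Complexity **6** (1996/1997) 376–388
14. Grigoriev, D.: Probabilistic communication complexity over the reals. arXiv:0710.2732 (2007)
15. Cutkosky, S.D.: Local monomialization of analytic maps. Advances in Mathematics **307** (2017) 833–902
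16. Belotto da Silva, A., Bierstone, E.: Monomialization of a quasianalytic morphism. arXiv:1907.09502 (2019)
17. Berstel, J., Perrin, D., Reutenauer, C.: Codes and Automata. Cambridge University Press (2010)
18. Lin, H.W., Tegmark, M., Rolnick, D.: Why does deep and cheap learning work so well? Journal of Statistical Physics **168** (2017) 1223–1247
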